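# DISTINGUISHING LOCALLY CONSTRAINED AGENTS BY THEIR AGGREGATE DEMAND UNDER AUGMENTED PRICING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented pricing charges an agent $p^Tr+q\|r\|^2$ for the resource bundle $r$. Under linear prices, a system of concave agents has the total demand of one representative agent, so the total hides its members. We ask what the total hides under augmented prices, supposing that it is known exactly at every $p\in\mathbb R^m$. For agents described by linear programs with bounded feasible sets, we give a complete answer. Two systems have the same aggregate demand for all $q$ if and only if, after common auxiliary agents are added, they are related by two moves: cutting along a hyperplane and merging orthogonal agents. A special case describes all integer linear relations among metric projections onto polytopes. We also treat one resource shared by at most $n$ concave semialgebraic agents, whose feasible intervals start at zero with finite marginal revenue. Here any $n$ values of $q$ determine the anonymous list of individual demands, and no $n-1$ values suffice.

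## Introduction

Price-directed decomposition lets a center allocate resources without collecting its agents' objectives and constraints. It has long been known that linear prices cannot always induce the right decisions when the agents are linear programs (LPs) [1]. Jennergren's remedy was to let the unit price rise with the quantity bought [2]. Jose, Harker, and Ungar studied this augmented pricing for nonlinear agents, with the agents' wish to keep their information private as one motivation [3]. Their auctioneer adjusts prices using only the aggregate demand.

Those authors remark in passing that a collection of LP agents appears to the auctioneer as a single one. Under linear prices this is exactly true, since agents who pooled their activities would demand the same total. Under augmented prices, the cost of a total depends on how it is divided. This raises a question: when do two systems of agents have the same aggregate demand?

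Economists have recovered individual behavior from aggregate data by varying individual incomes [4] or by restricting the domain of preferences [5]. Neither device is used here, where all agents face one schedule and may be arbitrary bounded LPs. The closest mathematical work concerns metric projections, which are the augmented demands of agents with linear revenue. Zarantonello determined when a sum of projections onto cones is a projection [6]. Bauschke, Bui, and Wang gave a necessary and sufficient condition for a linear combination of projections onto convex sets to be a projection [7]. These criteria test a given combination. They do not give a generating set for the identities that can occur.

This paper finds such a generating set for polytopes, and more generally for bounded LP agents. We first introduce the two generators through examples, and then prove that they suffice. Next we determine how many values of $q$ are needed to recover individual bids for one resource, and give a finite family of surcharges that recovers them for several. We close with the connections to tomography and scissors congruence.

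## The Information in Augmented Demand

We describe agents directly in resource space.

**Definition 1** (Agent). Suppose there are $m$ resources. An agent $A=(K,v)$ has a nonempty compact convex set $K\subset\mathbb R^m$ and a concave, upper semicontinuous revenue function $v:K\to\mathbb R$, taken up to an additive constant. Its demand at $p\in\mathbb R^m$ and $q>0$ is the unique point

$$r(p;q)=\arg\max_{r\in K}\ \big\{v(r)-p^Tr-q\|r\|^2\big\}.\tag{1}$$

It is an *LP agent* if $K$ is a polytope and $v(r)=\min_i(\alpha_i+\pi_i^Tr)$ for finitely many $i$. We call the vectors $\pi_i$ its *slopes*. □

A linear program with nonempty bounded feasible set $X$, objective $c^Tx$, and resource use $Cx$ gives an LP agent through $v(r)=\max\{c^Tx:x\in X,\ Cx=r\}$. We write $[P,\pi]$ for the agent with polytope $P$ and revenue $\pi^Tr$. Its demand is the metric projection

$$r(p;q)=\operatorname{proj}_P\Big(\frac{\pi-p}{2q}\Big).\tag{2}$$

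A *system* is a finite multiset of agents. Its *bid list* at $(p;q)$ is the multiset of their nonzero demands, and its aggregate demand $R(p;q)$ is the sum of that list. Two systems *agree at $q$* if their aggregate demands are equal for every $p\in\mathbb R^m$.

**Example 1.** Two agents can each use up to one unit of a single resource, at marginal revenues $2$ and $1$. Let $\kappa$ be the projection onto $[0,1]$. Their aggregate demand is

$$\kappa\Big(\frac{2-p}{2q}\Big)+\kappa\Big(\frac{1-p}{2q}\Big).$$

A single agent earning $2$ on its first unit and $c\le2$ on its second demands

$$\kappa\Big(\frac{2-p}{2q}\Big)+\kappa\Big(\frac{c-2q-p}{2q}\Big).$$

With $c=1.02$, the two systems agree at $q=0.01$. At $q=0.02$ and $p=0.96$, the pair demands $2$ and the single agent demands $1.5$. □

A second value of $q$ can therefore separate systems. There are, however, two changes that no value of $q$ detects.

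**Definition 2** (Cuts and mergers).

1. Let a hyperplane $H$, with closed half-spaces $H^\pm$, meet the feasible set of an agent $A$. A *cut* replaces the two agents $A$ and $A|_H$ by $A|_{H^+}$ and $A|_{H^-}$. The bar denotes restriction of the feasible set.
2. Call $(K_1,v_1)$ and $(K_2,v_2)$ *orthogonal* if $r_1^Tr_2$ is constant on $K_1\times K_2$. A *merger* replaces two orthogonal agents by one agent with feasible set $K_1+K_2$ and revenue $\max\{v_1(r_1)+v_2(r_2):r_1+r_2=r\}$.

Systems $\mathcal E$ and $\tilde{\mathcal E}$ of LP agents are *congruent* if there is a system $\mathcal F$ of LP agents such that finitely many cuts and mergers, each made in either direction, turn $\mathcal E+\mathcal F$ into $\tilde{\mathcal E}+\mathcal F$. □

A cut preserves the bid list. To see this, suppose the demand $r$ of $A$ lies in $H^+$. Then $A|_{H^+}$ also demands $r$. By concavity, any feasible point of $H^-$ can be moved toward $r$, without loss, until it reaches $H$. Hence $A|_{H^-}$ and $A|_H$ have the same demand.

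A merger preserves aggregate demand because $\|r_1+r_2\|^2$ and $\|r_1\|^2+\|r_2\|^2$ differ by a constant.

**Example 2.** Give all agents the revenue $\pi^Tr$ in $\mathbb R^2$. The first system consists of the two triangles into which the diagonal through the origin divides the unit square. Undoing a cut gives the square and the diagonal. Undoing a merger then replaces the square by its two edges at the origin. Thus two triangles agree with three segments at every $q$.

For instance, when $(\pi-p)/2q=(0.6,0.2)$, the triangles bid $(0.6,0.2)$ and $(0.4,0.4)$. The segments bid $(0.6,0)$, $(0,0.2)$, and $(0.4,0.4)$. □

## Equivalence Conditions for Systems of LP Agents

Our principal result says that these two moves account for every coincidence.

**Proposition 1.** *Let $\mathcal E$ and $\tilde{\mathcal E}$ be systems of LP agents in $\mathbb R^m$ whose slopes all belong to a set $\Pi$ of $N$ vectors. The following are equivalent:*

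1. *The systems agree at $N$ distinct values of $q$.*
2. *The systems agree at every $q>0$.*
3. *The systems are congruent.* □

The proof uses only agents with slopes in $\Pi$. Taking $\Pi=\{0\}$ therefore shows that every identity $\sum_ic_i\operatorname{proj}_{P_i}=0$, with polytopes $P_i$ and integers $c_i$, is an integer combination of cut and merger identities.

We have shown that (3) implies (2), and (2) implies (1). For the remaining implication, regard systems as elements of the free abelian group on LP agents. Write $\equiv$ for equality modulo the differences between the two sides of cuts and mergers.

It is enough to prove $\mathcal E\equiv\tilde{\mathcal E}$. Indeed, suppose $\mathcal E-\tilde{\mathcal E}=\sum_i(\mathcal L_i-\mathcal M_i)$, where $\mathcal L_i$ and $\mathcal M_i$ are the two sides of a move. Then $\mathcal E+\sum\mathcal M_i=\tilde{\mathcal E}+\sum\mathcal L_i$, and we may take $\mathcal F=\sum\mathcal M_i$.

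We begin with what cuts alone can do.

**Lemma 1.**

1. *Modulo cuts, an LP agent with slopes in $\Pi$ is an integer combination of agents $[P,\pi]$ with $\pi\in\Pi$.*
2. *Suppose polytopes $P_i$ lie in a subspace $W$ of dimension $d\ge1$, and $\sum c_i1_{P_i}=0$ almost everywhere on $W$. Modulo cuts, $\sum c_i[P_i,\pi]$ is an integer combination of agents $[P,\pi]$ with $\dim P<d$.*

*Proof.* We repeatedly use $A\equiv A|_{H^+}+A|_{H^-}-A|_H$. For the first claim, cut along all hyperplanes on which two affine pieces of $v$ are equal. One piece is then minimal throughout each resulting polytope.

For the second claim, cut along the facet hyperplanes of all the $d$-dimensional $P_i$, extended to $\mathbb R^m$ along $W^\perp$. Up to lower-dimensional terms, each $P_i$ becomes the sum of the cells of this arrangement that it contains. Every cell has total coefficient zero. □

Next we encode a combination of polytopes by its discontinuities, in the manner of Hadwiger's flag invariants [8].

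A *step function* on a subspace $W$ is an integer combination of indicator functions of polyhedra in $W$, taken up to null sets. On the zero subspace, it is an integer. Let $B(W)$ be the group of step functions with bounded support. It is generated by the indicators of polytopes.

For an orthogonal decomposition $W=U\oplus V$, put $(g\times h)(x+y)=g(x)h(y)$ for $x\in U$ and $y\in V$. Let $D(W)\subseteq B(W)$ be generated by all such products with $U,V\neq0$, $g\in B(U)$, and $h\in B(V)$.

Fix a unit vector on each line through the origin. A *letter* is a pair $\ell=(u,a)$, where $u$ is one of these vectors and $a\in\mathbb R$. If $u\in W$, the *jump* of a step function $g$ on $W$ is

$$(\partial_\ell g)(y)=\lim_{\epsilon\downarrow0}\big[g(y+(a+\epsilon)u)-g(y+(a-\epsilon)u)\big],\qquad y\in W\cap u^\perp .$$

Here we represent $g$ as constant on the open cells of a finite hyperplane arrangement. The jump is a step function on $W\cap u^\perp$. It is zero unless $\{u^Tx=a\}$ belongs to the arrangement, and it has bounded support if $g$ does. Directly from the definition,

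$$\partial_\ell(g\times h)=\begin{cases}(\partial_\ell g)\times h,&u\in U,\\ g\times(\partial_\ell h),&u\in V,\\ 0,&\text{otherwise.}\end{cases}\tag{3}$$

A *word for $W$* is a sequence $w=\ell_1\cdots\ell_d$ of letters whose vectors form an orthonormal basis of $W$. Let $T(W)$ be the free abelian group on these words. With $\partial_w=\partial_{\ell_d}\cdots\partial_{\ell_1}$, define the finite sum

$$\sigma(g)=\sum_w(\partial_wg)\,w\ \in T(W).$$

Let $x*y$ be the *shuffle product* of two words, that is, the sum of their order-preserving interleavings. Eq. 3 gives

$$\sigma(g\times h)=\sigma(g)*\sigma(h).\tag{4}$$

**Lemma 2.** *Let $\nu\ge0$ be an integer. If $g\in B(W)$ and $\sigma(g)\in\nu T(W)$, then $g\in\nu B(W)$.*

*Proof.* The claim is trivial for $W=0$. By induction on dimension, every jump of $g$ is zero modulo $\nu$. Thus $g$ has the same value modulo $\nu$ on adjacent cells, and hence on all cells. Its value on an unbounded cell is zero. □

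For $W\ne0$, let $I_k(W)$ be generated by the products $x_1*\cdots*x_k$ of nonempty words whose concatenation is a word for $W$. These groups decrease with $k$ and vanish for $k>\dim W$. Put $Q(W)=T(W)/I_2(W)$, and denote classes in $Q(W)$ by a bar. The next fact is standard in the theory of free Lie algebras [9].

**Lemma 3.** *The abelian group $Q(W)$ is free.*

*Proof.* Shuffling preserves the set of letters, so we may fix that set and call it $\{1,\dots,d\}$. If $x$ is nonempty, then $x*(1y)$ equals $x1y$ plus words in which $1$ occurs earlier. Hence the words beginning with $1$ span the quotient.

For independence, use the pairing in which words are orthonormal. By Ree's theorem, every iterated commutator is orthogonal to every shuffle of two nonempty words [9, Theorem 3.1]. The commutator $[\cdots[[1,i_2],i_3],\dots,i_d]$ contains exactly one word beginning with $1$, namely $1i_2\cdots i_d$, with coefficient one. These commutators therefore give a dual basis. □

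By Eq. 4, $\sigma$ maps $D(W)$ into $I_2(W)$. The central step is the converse, which turns a formal sum of shuffles into a sum of products of bounded polytopes. We adapt the classical argument that connected commutative graded Hopf algebras in characteristic zero are free [10]. Additional work is needed to keep the factors bounded and the coefficients integral.

**Lemma 4.** *If $W\neq0$, $g\in B(W)$, and $\sigma(g)\in I_2(W)$, then $g\in D(W)$.*

*Proof.* We prove

$$\sigma(g)\in I_2(W)+\nu T(W)\quad\Longrightarrow\quad g\in D(W)+\nu B(W),\tag{5}$$

first for all primes $\nu$ and all $W$, and then for $\nu=0$. The same argument serves both times. Take coefficients in $\mathbb Z/\nu\mathbb Z$ in the groups $T$, $I_k$, and $Q$, and put

$$M(U)=\{\overline{\sigma(h)}:h\in B(U)\}\subseteq Q(U).$$

*Step 1.* Let $y\in Q(U_1)\otimes\cdots\otimes Q(U_k)$. Suppose that, for each $i$ separately, $y$ can be written with all its $i$th factors in $M(U_i)$. We claim that it can be so written for all $i$ at once.

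The given expressions involve finitely many elements of each $M(U_i)$. It suffices to find a linear map $e_i:Q(U_i)\to M(U_i)$ fixing those elements. Then $y$ is fixed by each $e_i$ acting on its own factor, and hence by $e_1\otimes\cdots\otimes e_k$. For prime $\nu$, these maps exist because we are working over a field.

For $\nu=0$, we first show that $Q(U)/M(U)$ is torsion-free. Suppose $\nu' z=\overline{\sigma(h)}$ with $\nu'$ prime and $h\in B(U)$. The prime case of Eq. 5 gives $h-\nu'h'\in D(U)$ for some $h'\in B(U)$. Then $\nu'z=\nu'\overline{\sigma(h')}$, and Lemma 3 gives $z\in M(U)$.

Now choose a finite-rank direct summand $Q_0$ of the free group $Q(U_i)$ that contains the elements in question. The quotient of $Q_0$ by $M(U_i)\cap Q_0$ is finitely generated and torsion-free. Hence $M(U_i)\cap Q_0$ is a direct summand of $Q(U_i)$, and we let $e_i$ be a projection onto it.

*Step 2.* Let $\mathbf U=(U_1,\dots,U_k)$ be an ordered orthogonal decomposition of $W$ into nonzero subspaces. Define

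$$\Delta_{\mathbf U}:T(W)\to Q(U_1)\otimes\cdots\otimes Q(U_k)$$

as follows. A concatenation $w_1\cdots w_k$, where $w_i$ is a word for $U_i$, goes to $\bar w_1\otimes\cdots\otimes\bar w_k$. All other words go to zero.

If $x_j$ is a word for $W_j$ in another such decomposition, then

$$\Delta_{\mathbf U}(x_1*\cdots*x_k)=\begin{cases}\bar x_{j_1}\otimes\cdots\otimes\bar x_{j_k},&\mathbf U=(W_{j_1},\dots,W_{j_k}),\\0,&\mathbf U\text{ is not a reordering of the }W_j.\end{cases}\tag{6}$$

Indeed, the left side vanishes unless each $x_j$ factors as $x_{j1}\cdots x_{jk}$, with the vectors of $x_{ji}$ in $U_i$. In that case it is the class of $\bigotimes_i(x_{1i}*\cdots*x_{ki})$. This class is zero unless exactly one $x_{ji}$ is nonempty for each $i$. There are then only $k$ nonempty pieces, so each $x_j$ is a single piece. This proves Eq. 6.

On the other hand, the definition of $\sigma$ gives

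$$\Delta_{\mathbf U}\sigma(g)=\sum_{w_1,\dots,w_{k-1}}\bar w_1\otimes\cdots\otimes\bar w_{k-1}\otimes\overline{\sigma(\partial_{w_1\cdots w_{k-1}}g)},\tag{7}$$

where $w_i$ runs over the words for $U_i$. The last factors lie in $M(U_k)$, since jumps preserve bounded support.

*Step 3.* Suppose $\sigma(g)\in I_k(W)$ with $k\ge2$. Group the generating shuffles by their unordered decompositions of $W$, and choose one ordering $\mathbf W$ of each decomposition. Then

$$\sigma(g)=\sum_{\mathbf W}\mu(y_{\mathbf W}),\qquad y_{\mathbf W}\in T(W_1)\otimes\cdots\otimes T(W_k),$$

where $\mu$ is shuffle multiplication. If $\mathbf U$ reorders $\mathbf W$, Eq. 6 shows that $\Delta_{\mathbf U}\sigma(g)$ is $\bar y_{\mathbf W}$ with its factors reordered. Any factor can be placed last.

By Eq. 7 and Step 1, $\bar y_{\mathbf W}$ is therefore a sum of tensors

$$\overline{\sigma(h_1)}\otimes\cdots\otimes\overline{\sigma(h_k)},\qquad h_i\in B(W_i).$$

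Subtract from $g$ all the corresponding products $h_1\times\cdots\times h_k$, which lie in $D(W)$. What remains of each $y_{\mathbf W}$ is a sum of tensors having some factor in $I_2$. The map $\mu$ sends these into $I_{k+1}(W)$.

Starting at $k=2$ and repeating, we reach $\sigma(g)=0$ modulo $\nu$. Lemma 2 now gives Eq. 5. □

To separate the different slopes, and again in the next section, we need two classical bounds on zeros.

**Lemma 5** ([11, Part V]).

1. *Let the $\zeta_l$ be distinct real numbers, and let the $P_l$ be nonzero real polynomials with $1\le\sum_l(1+\deg P_l)\le k$. Then $\sum_lP_l(t)e^{\zeta_lt}$ has at most $k-1$ real zeros.*
2. *Let $\phi$ be piecewise continuous on $(0,\infty)$ and not almost everywhere zero, with at most $c$ sign changes. If $\int_0^\infty e^{-\theta t}\phi(t)\,dt$ converges absolutely for $\theta>0$, it has at most $c$ positive zeros.* □

*Proof of Proposition 1.* Assume (1). By Lemma 1,

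$$\mathcal E-\tilde{\mathcal E}\equiv\sum_ic_i[P_i,\pi_i],\qquad c_i\in\mathbb Z,\quad\pi_i\in\Pi .$$

Put $t=1/(2q)$. The moves preserve aggregate demand, so Eq. 2 shows that any such expression satisfies, for $N$ distinct values of $t$,

$$\sum_ic_i\operatorname{proj}_{P_i}(y+t\pi_i)=0\qquad\text{for all }y\in\mathbb R^m.\tag{8}$$

We use induction on $d=\max_i\dim P_i$.

Suppose $d=0$, and write $[a]$ for the agent with feasible set $\{a\}$. Mergers give $[a]+[b]\equiv[a+b]$, and hence $[0]\equiv0$. Eq. 8 then gives $\sum c_i[a_i]\equiv[\sum c_ia_i]\equiv0$.

Suppose $d\ge1$. If $a$ is the point of the affine hull of $P$ nearest the origin, a merger gives $[P,\pi]\equiv[P-a,\pi]+[a]$. We may thus assume that the affine hull of every positive-dimensional $P_i$ is a linear subspace $W_i$.

Let $g_i$ be the divergence of the projection onto $P_i$ within $W_i$. For a face $F$ of $P_i$, let $C_F\subseteq W_i$ be its normal cone. On the region $F+C_F$, the projection is orthogonal projection onto the affine hull of $F$. Thus, almost everywhere,

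$$g_i=\sum_F(\dim F)\,1_{F+C_F}.\tag{9}$$

Vertices contribute nothing. For $0<\dim F<\dim W_i$, the set $F+C_F$ is an orthogonal product of two polyhedra of positive dimension. Eq. 4 therefore gives

$$\sigma(g_i)-(\dim W_i)\,\sigma(1_{P_i})\in I_2(W_i).\tag{10}$$

Let $\beta_i$ be the orthogonal projection of $\pi_i$ onto $W_i$. The divergence of Eq. 8 is

$$\sum_{\dim P_i>0}c_i\;g_i(\cdot+t\beta_i)\times1_{W_i^\perp}=0 .$$

Fix a subspace $W$ of dimension $d$, and apply $\partial_w$ for a word $w$ for $W$. By Eq. 3, the $i$th term vanishes unless every vector of $w$ lies in $W_i$, which forces $W_i=W$. Define

$$G_\beta=\sum_{W_i=W,\ \beta_i=\beta}c_ig_i,\qquad \phi_\beta=\sum_{W_i=W,\ \beta_i=\beta}c_i1_{P_i}.$$

At most $N$ vectors $\beta$ occur, and we have shown that $\sum_\beta\sigma\big(G_\beta(\cdot+t\beta)\big)=0$ for $N$ values of $t$.

Fix the vectors $u_1,\dots,u_d$ of a word for $W$. For $a\in W$, let $s_\beta(a)$ be the coefficient of $(u_1,u_1^Ta)\cdots(u_d,u_d^Ta)$ in $\sigma(G_\beta)$. Each $s_\beta$ has finite support, and $\sum_\beta s_\beta(a+t\beta)=0$. Multiplying by $e^{\xi^Ta}$ and summing over $a$ yields

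$$\sum_\beta e^{-t\xi^T\beta}\Big(\sum_as_\beta(a)e^{\xi^Ta}\Big)=0 .$$

For a dense set of $\xi\in W$, the numbers $\xi^T\beta$ are distinct, so Lemma 5 forces every inner sum to vanish. Distinct exponentials are linearly independent, so every $s_\beta$ is zero. Since the vectors $u_1,\dots,u_d$ were arbitrary, $\sigma(G_\beta)=0$.

Eq. 10 now gives $d\,\sigma(\phi_\beta)\in I_2(W)$. Lemma 3 removes the factor $d$, and Lemma 4 gives

$$\phi_\beta=\sum_l\pm1_{P_l'+P_l''}\quad\text{almost everywhere on }W,$$

where $P_l'$ and $P_l''$ are polytopes in orthogonal subspaces of $W$, each of dimension less than $d$.

Choose $\pi\in\Pi$ projecting to $\beta$. The agents contributing to $\phi_\beta$ are unchanged if their slopes are replaced by $\pi$. By Lemma 1, their combination equals $\sum_l\pm[P_l'+P_l'',\pi]$ modulo cuts and terms of dimension less than $d$. Finally, a merger gives

$$[P_l'+P_l'',\pi]\equiv[P_l',\pi]+[P_l'',\pi].$$

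Doing this for each of the finitely many pairs $(W,\beta)$ lowers $d$ and completes the induction. □

## Conditions for Recovering Individual Bids

The number $N$ in Proposition 1 grows with the complexity of the agents. For one resource, the number of agents is all that matters, and the agents may be nonlinear.

**Definition 3** (Regular agent). An agent is *regular* if $0\in K\subset\mathbb R^m_+$, the graph of $v$ is semialgebraic, and $v(r)\le v(0)+L\|r\|$ on $K$ for some finite $L$. □

This includes LP agents and agents with concave polynomial revenue on a polytope, provided that $0\in K\subset\mathbb R^m_+$.

**Proposition 2.** *Suppose there is one resource.*

1. *If two systems, each of at most $n$ regular agents, agree at $n$ distinct values of $q$, then they have the same bid list at every $(p;q)$.*
2. *For any $n-1$ distinct values of $q$, there are two systems of $n$ regular LP agents that agree at those values and at no others.* □

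The proof looks at the highest prices at which the bid lists differ. Several agents may begin to differ at the same point, and the next lemma limits their cancellation.

**Lemma 6.** *Let $\rho_j,\tilde\rho_j$, for $1\le j\le k$, be nondecreasing, Lipschitz, semialgebraic functions on $[0,\infty)$ that vanish at zero. Suppose the multisets $\{\rho_j(x)\}$ and $\{\tilde\rho_j(x)\}$ differ at arbitrarily small $x>0$. For $\tau>0$, let $X_j$ be the inverse of $x\mapsto x+\tau\rho_j(x)$, and define $\tilde X_j$ likewise. Then $\sum X_j=\sum\tilde X_j$ holds on a right neighborhood of zero for at most $k-1$ values of $\tau$.*

*Proof.* A continuous semialgebraic function has a convergent Puiseux expansion to the right of zero. By the Lipschitz bound, there is a common integer $h\ge1$ such that $\rho_j(x)=x\,b_j(x^{1/h})$ for small $x$, with $b_j$ analytic and $b_j(0)\ge0$. The same holds for $\tilde\rho_j$. Put

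$$F(y,\zeta)=\prod_j(\zeta-b_j(y)),\qquad\tilde F(y,\zeta)=\prod_j(\zeta-\tilde b_j(y)).$$

By hypothesis, $F-\tilde F=y^\gamma G(\zeta)+O(y^{\gamma+1})$ for some integer $\gamma\ge0$ and some nonzero polynomial $G$ of degree less than $k$. Let $\alpha=1+\gamma/h$.

With $y=x^{1/h}$ and $z=s^{1/h}$, the equation $s=x+\tau\rho_j(x)$ becomes $y=z(1+\tau b_j(y))^{-1/h}$. Writing square brackets for a Taylor coefficient, Lagrange inversion gives

$$[z^{h+\gamma}]\,X_j(z^h)=\frac1\alpha\,[y^\gamma]\,(1+\tau b_j(y))^{-\alpha}.$$

Put $\theta=1/\tau$, and recall that $\Gamma(\alpha)(\theta+b)^{-\alpha}=\int_0^\infty t^{\alpha-1}e^{-(\theta+b)t}dt$. The local identity $\sum X_j=\sum\tilde X_j$ therefore implies

$$\int_0^\infty e^{-\theta t}t^{\alpha-1}E(t)\,dt=0,\qquad E(t)=[y^\gamma]\sum_j\big(e^{-tb_j(y)}-e^{-t\tilde b_j(y)}\big).\tag{11}$$

The coefficient can be taken under the integral because convergence is uniform for small complex $y$. By Lemma 5, it remains to show that $E$ has at most $k-1$ positive zeros.

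If $\gamma=0$, then $E(t)=t\int_0^\infty e^{-t\zeta}\chi(\zeta)\,d\zeta$, where

$$\chi(\zeta)=\#\{j:b_j(0)\le\zeta\}-\#\{j:\tilde b_j(0)\le\zeta\}.$$

This nonzero integer-valued function has bounded support and total variation at most $2k$ on $\mathbb R$. Having $c$ sign changes requires variation at least $2c+2$. Thus $c\le k-1$, and the second part of Lemma 5 applies.

If $\gamma\ge1$, take a circle enclosing all the $b_j(0)$. For small $y$, the ratio $F/\tilde F$ is close to one on this circle. The residue theorem and integration by parts give

$$\sum_j\big(e^{-tb_j(y)}-e^{-t\tilde b_j(y)}\big)=\frac t{2\pi i}\oint e^{-t\zeta}\log\frac{F}{\tilde F}\,d\zeta .$$

Consequently,

$$E(t)=\frac t{2\pi i}\oint e^{-t\zeta}\frac{G(\zeta)}{F(0,\zeta)}\,d\zeta .$$

The rational function in this integral is nonzero and proper. It has real poles of total order between $1$ and $k$. Hence $E(t)/t$ is an exponential polynomial to which the first part of Lemma 5 applies. □

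*Proof of Proposition 2.* For the first claim, add agents with $K=\{0\}$ until each system has $n$ members. Choose $q_0>0$ below all the given values, and put $\rho_j(x)=r_j(-x;q_0)$. These functions are nondecreasing, $1/(2q_0)$-Lipschitz, semialgebraic, and zero for sufficiently negative $x$.

A point $r$ solves Eq. 1 exactly when $p+2qr$ is a supergradient of $v$ on $K$ at $r$. With $\tau=2(q-q_0)>0$ and $p=-s$, this condition reads $r=\rho_j(s-\tau r)$. Hence

$$r_j(-s;q)=\frac{s-X_j(s)}\tau,\tag{12}$$

where $X_j$ is the inverse of $x\mapsto x+\tau\rho_j(x)$.

Now $X_j(s)\le x$ exactly when $x+\tau\rho_j(x)\ge s$. The multiset $\{X_j(s)\}$ is therefore unchanged if we sort the values $\rho_1(x),\dots,\rho_n(x)$ at every $x$. Sorting also preserves the properties listed above. We sort in both systems, and claim that $\rho_j=\tilde\rho_j$ for all $j$.

Suppose not. For each $j$ with $\rho_j\ne\tilde\rho_j$, put

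$$x_j=\inf\{x:\rho_j(x)\ne\tilde\rho_j(x)\},\qquad a_j=\rho_j(x_j)=\tilde\rho_j(x_j).$$

Then $X_j(s)=\tilde X_j(s)$ for $s\le x_j+\tau a_j$. Divide these indices into classes $J_1,\dots,J_g$ according to the pair $(x_j,a_j)$.

The minimum of the $g$ distinct affine functions $x_j+\tau a_j$ is attained by more than one class for at most $g-1$ values of $\tau$. Suppose instead that one class $J$ alone attains it. If the systems agree at the corresponding $q$, Eq. 12 gives $\sum_JX_j=\sum_J\tilde X_j$ just to the right of that minimum. After translating $(x_j,a_j)$ to the origin, Lemma 6 allows this for at most $|J|-1$ values of $\tau$.

The systems thus agree at no more than

$$(g-1)+\sum_{l=1}^g(|J_l|-1)\le n-1$$

values of $q>q_0$, a contradiction. By Eq. 12, the bid lists coincide for every $q>q_0$. Since $q_0$ can be arbitrarily small, the first claim follows.

For the second claim, we fit a switching component from tomography [12] onto $n$ decreasing curves. Given $q_1,\dots,q_{n-1}$, put $\delta_i=1/(\lambda+2q_i)$. These are linearly independent rational functions of $\lambda$, so we can choose $\lambda>0$ for which all their subset sums are distinct. For $S\subseteq\{1,\dots,n-1\}$, define the square

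$$Z_S=(1,1)+\sum_{i\in S}\delta_i(1,2q_i)+[0,\epsilon)^2$$

in the plane of quantity $r$ and marginal revenue $\pi$.

The squares with $|S|=l$ have distinct lower left corners on the decreasing line $\lambda r+\pi=\lambda+1+l$. For small $\epsilon$, each lies entirely below and to the right of the preceding one. On a sufficiently long interval $[0,b]$, there are therefore two nonincreasing step functions that follow the tops and the bottoms of these squares, respectively, and coincide elsewhere.

Use these functions as marginal revenues for $l=0,\dots,n-1$. The first system takes the tops for even $l$ and the bottoms for odd $l$. The second system does the reverse.

An agent with marginal revenue $a(r)$ demands the length of $\{r\in[0,b]:p+2qr<a(r)\}$. Let $\omega(p)$ be the length of $\{r:(r,p+2qr)\in Z_\emptyset\}$. Then

$$R(p;q)-\tilde R(p;q)=\sum_S(-1)^{|S|}\,\omega\Big(p+\sum_{i\in S}2\delta_i(q-q_i)\Big).$$

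This is an iterated finite difference of a nonzero function with bounded support. It vanishes identically exactly when one of its steps is zero, that is, when $q=q_i$ for some $i$. □

With several resources, Example 2 shows that varying $q$ cannot always recover the bids. Finitely many other quadratic surcharges can.

**Proposition 3.** *Fix $q_0>0$, distinct $q_1,\dots,q_n>0$, and $n(m-1)+1$ strictly positive vectors $c\in\mathbb R^m$, any $m$ of which are linearly independent. Suppose two systems, each of at most $n$ regular agents, have the same aggregate demand for all $p$ under each of the charges*

$$p^Tr+q_0\|r\|^2+q_i(c^Tr)^2.$$

*Then they have the same bid list at $(p;q_0)$ for every $p$.*

*Proof.* Pad both systems to $n$ agents, and fix $p$ and $c$. Replace each agent by the one-resource agent with revenue

$$s\mapsto\max\{v(r)-p^Tr-q_0\|r\|^2:\ r\in K,\ c^Tr=s\}.$$

This agent is regular because $c$ is strictly positive. Its demand at $(t;q_i)$ is $c^T$ times the original agent's demand under the stated charge, with $p+tc$ in place of $p$.

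By Proposition 2, the reduced systems have the same bid lists. Set $t=0$ and let $q\to0$. Each bid converges to the unique maximizer of the reduced revenue, which is $c^Tr_j(p;q_0)$. Thus the multisets $\{c^Tr_j(p;q_0)\}$ coincide for each $c$.

We finish with the pigeonhole argument for projections of finite sets (cf. [13]). Take an entry $r$ of the first padded list. For each $c$, some entry $\tilde r$ of the second satisfies $c^Tr=c^T\tilde r$. One entry must serve at least $m$ of the vectors $c$, and it therefore equals $r$. Delete this entry from both lists and repeat. □

## Discussion

**Why Varying $q$ Is Informative.** For one resource, let $H(r,\pi)$ count the agents whose marginal revenue at quantity $r$ exceeds $\pi$. This is the demand profile of nonlinear pricing [14]. Aggregate demand equals $\int_0^\infty H(r,p+2qr)\,dr$, so each value of $q$ supplies an X-ray of $H$ in one direction. Finitely many X-rays do not determine a general planar function [12]. Proposition 2 shows that $n$ of them determine a profile built from $n$ regular agents, however many pieces their revenue functions have.

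**When a System Looks Like One Agent.** For regular agents, normalize $v_j(0)=0$ and let $V(p;q)$ be the total net profit. It vanishes at high prices, and the envelope theorem gives $\nabla_pV=-R$ and $\partial_qV=-\sum_j\|r_j\|^2$. Aggregate demand at all $(p;q)$ therefore determines $\sum_j\|r_j\|^2$.

If the system agrees with one regular agent at every $q$, then $\sum_j\|r_j\|^2=\|\sum_jr_j\|^2$. Since bids are nonnegative, no two agents ever bid for the same resource at the same prices. This parallels the orthogonality criteria in [6, 7]. It shows that the remark in [3] can hold literally for regular agents only when they never compete.

**Congruence as a Dissection Problem.** The invariance under cuts is the valuation property of the metric projection [15]. Proposition 1 says that aggregate demand is a complete invariant for dissection combined with orthogonal merging. Orthogonal products and their Hopf algebras are familiar in the theory of scissors congruence [16, 17].

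The link with pricing is Eq. 10, a geometric counterpart of the Dynkin–Specht–Wever identity [9]. Modulo orthogonal products, the divergence of the projection onto a polytope is its dimension times its indicator function. The price sensitivity of demand therefore recovers the feasible sets up to such products.

## Conclusion

For bounded LP agents, cuts and mergers generate all the ambiguity in aggregate demand under augmented pricing. For one resource and at most $n$ regular agents, exactly $n$ values of $q$ are needed in the worst case to determine the anonymous bids. With several resources, a fixed finite family of quadratic surcharges determines the bids of such agents.

These results assume price-taking agents and exact demand curves at all prices, including negative ones. They give no stability estimate for noisy observations. We also leave open the classification of nonlinear systems with several resources, and whether the number $N$ in Proposition 1 can be replaced by a function of the number of agents alone.
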